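# A Short Regret Analysis for Constrained Assortment Optimization Under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retailer who offers constrained assortments of $N$ products over $T$ periods while learning a Markov chain choice (MCC) model from purchases. Li, Luo, Huang, and Shi (2025) proved that their explore-then-commit algorithm, FastLinETC, has regret $O(\mathrm{poly}(N)T^{2/3}\log T)$ with an exact optimizer and $\alpha$-regret $O(\mathrm{poly}(N)\log T)$ with an approximate one. We give a short, self-contained proof of both theorems, for the same algorithm and under the same assumptions. The main step inverts the algorithm's linear system by means of the chain's expected visit counts. This replaces a rank theorem and a compactness argument with one explicit inequality. The resulting bounds hold for every $T\ge 3$, have smaller powers of $N$, and contain no unspecified condition number.

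**Keywords:** online learning • assortment optimization • Markov chain choice model • fundamental matrix • regret analysis

## 1. Introduction

A retailer with limited display space must anticipate what customers do when their favorite product is missing. The MCC model describes this substitution as a random walk over products that ends at an offered product or at the no-purchase option. Only the end of the walk is observed, so the transition probabilities must be inferred indirectly.

Li et al. (2025) proposed FastLinETC for this problem. It cycles through $O(N^2)$ assortments, fits the model by least squares, and commits to an assortment that is good for the fitted model. The difficulty in analyzing it is to show that small errors in purchase frequencies cause only small errors in the fitted parameters. This paper gives a direct proof of that fact, from which the regret bounds follow in a few lines.

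### 1.1. Key Results and Contributions

We prove both main theorems of Li et al. (2025).

i. With an exact static optimizer, FastLinETC has regret $O(\mathrm{poly}(N)T^{2/3}\log T)$ (Theorem 1).

ii. With a $\gamma\alpha$-approximate optimizer, where $\gamma>1$, it has $\alpha$-regret $O(\mathrm{poly}(N)\log T)$ (Theorem 2).

The algorithm and these rates are theirs. Our contribution is the proof, which uses only the Markov property, elementary linear algebra, and Hoeffding's inequality. The two arguments compare as follows.

| Step | Li et al. (2025) | This paper |
|---|---|---|
| Sensitivity of revenue | Five groups of partial derivatives and an auxiliary stationary chain (their Lemmas 1–3) | One contraction inequality (Lemma 1) |
| Invertibility of the linear system | The rank theorem of Gupta and Hsu (2020), followed by compactness (their Lemma C.1 and Section C.3.2) | One identity for visit counts (Lemma 3) |
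| Least-squares error | Eigenvalue perturbation by semidefinite duality, then perturbation of the normal equations (their Lemma C.2) | An orthogonal projection does not increase length (Lemma 4) |
| Concentration | A tail bound for each intermediate estimator (their Lemmas C.3 and 5) | One union bound (Lemma 5) |

The new ingredient is Lemma 3. Besides shortening the proof, it makes every constant explicit. The original constants depend on a smallest eigenvalue that is shown to be positive but is not bounded in terms of $N$.

### 1.2. Literature Review

**1.2.1. Static MCC Assortment Selection.** Blanchet et al. (2016) developed the MCC model and solved its unconstrained assortment problem. Désir et al. (2020) gave hardness results and constant-factor approximations under cardinality and capacity constraints. Here the static optimizer is an input to the learning algorithm.

**1.2.2. Parameter Estimation in MCC Models.** Şimşek and Topaloglu (2018) fit the model by expectation-maximization, and Akcay et al. (2026) extend that approach to panel data.

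The linear equations behind FastLinETC are due to Gupta and Hsu (2020), and we rederive them in Lemma 2. Those authors observed that the hitting-probability vectors of an assortment are orthogonal to the rows of $I-\rho$ indexed outside it, where $\rho$ is the transition matrix. For irreducible transitions among products, they deduced uniqueness of the solution using M-matrix theory and an induction on dimensions. Lemma 3 is a quantitative counterpart that works with the columns of $(I-\rho)^{-1}$ and needs no irreducibility. The interpretation of this matrix through visit counts is classical (Kemeny and Snell 1960), as is its first-entrance decomposition.

Lemma 3 uses only one property of the exploration assortments: for each ordered pair of distinct products, some assortment contains the first and omits the second. Yu et al. (2026) use the same property to identify nests in nested logit models.

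**1.2.3. Online Learning for Assortment Optimization.** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) separate exploration from exploitation in logit-type models, and Agrawal et al. (2019) analyze an optimistic policy. The closest work is Li et al. (2025), and we know of no other proof of their theorems. We keep their division of the regret into three parts, and their observation that an accurate estimate incurs no further $\alpha$-regret. Lemma 1 is a form of the simulation lemma of reinforcement learning (Kearns and Singh 2002). The perturbation steps in Lemma 4 are standard for least squares.

### 1.3. Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 states and proves the theorems. Section 5 treats a positive suboptimality gap, and Section 6 concludes. Vectors are columns and logarithms are natural.

## 2. Problem Description and Model Formulation

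### 2.1. Assortment Selection Under the MCC Model

The products are $\mathcal N=\{1,\dots,N\}$, and $0$ denotes no purchase. For $S\subseteq\mathcal N$, write $S_+=S\cup\{0\}$. Product $j$ earns $r_j\in[r_{\min},r_{\max}]$, where $r_{\min}>0$.

Each customer independently draws a walk on $\mathcal N_+$ with initial distribution $\lambda$ and transition probabilities $\rho_{ik}$. State $0$ is absorbing, and every product $i$ has $\rho_{ii}=0$ and $\rho_{i0}>0$. When offered $S$, the customer chooses the first state of $S_+$ on the walk. We let the walk itself continue until it reaches $0$, so that its law does not depend on $S$.

To treat arrivals and transitions together, add a starting state $\star$ that is never offered or revisited. Set $\rho_{\star k}=\lambda_k$ and $\mathcal N_\star=\mathcal N\cup\{\star\}$. The parameter is then
$$\theta=(\rho_i)_{i\in\mathcal N_\star},\qquad \rho_i=(\rho_{ik})_{k\in\mathcal N}\in\mathbb R^N .$$
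We call $\rho_i$ the $i$th row of $\theta$, and reserve $\rho$ for the $N\times N$ matrix $(\rho_{ik})_{i,k\in\mathcal N}$.

Let $\pi(j,S\mid i)$ be the probability that the walk started at $i$ first meets $S_+$ at $j$, counting time zero. The choice probabilities are $\pi(j,S)=\pi(j,S\mid\star)$.

### 2.2. Static MCC Assortment Optimization Problem

The expected revenue of $S$ is $r(S;\theta)=\sum_{j\in S}r_j\pi(j,S)$. Given a family $\mathcal S\subseteq2^{\mathcal N}$ of feasible assortments, let $S^*(\theta)$ maximize this revenue over $\mathcal S$, and let $r^*(\theta)$ be the maximum. An assortment $S\in\mathcal S$ is *$\alpha$-optimal* if $r(S;\theta)\ge\alpha r^*(\theta)$. The set of these assortments is $\mathcal S^\alpha(\theta)$.

### 2.3. Online MCC Assortment Optimization Problem

The parameter $\theta$ is unknown but lies in a known compact set $\Theta=\prod_{i\in\mathcal N_\star}\Theta_i$, specified in Assumption 2. In period $t$, a policy $P$ uses past observations to offer $S_t\in\mathcal S$ and then observes one customer's choice. Its regret and $\alpha$-regret are
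$$\mathsf{Reg}_P(T,\theta)=T\,r^*(\theta)-\mathbb E\sum_{t=1}^T r(S_t;\theta),$$
$$\mathsf{Reg}^\alpha_P(T,\theta)=T\min_{S\in\mathcal S^\alpha(\theta)}r(S;\theta)-\mathbb E\sum_{t=1}^T r(S_t;\theta).$$

## 3. FastLinETC Algorithm

### 3.1. Overview

Exploration uses the assortments provided by Assumption 1 of Li et al. (2025). We write $n$ for their $n^*$.

**Assumption 1.** *There are an integer $n$ with $2\le n\le N/2$ and disjoint sets $B,B'\subseteq\mathcal N$ of size $n-1$ such that every assortment of size $n$ or $n+1$ containing $B$ or $B'$ is feasible.*

Let $\mathcal S_0$ consist of these assortments of size $n$, and $\tilde{\mathcal S}_0$ of those of size $n+1$. Each of $B,B'$ can be enlarged by one or two products in at most $(N-1)+\binom{N-1}{2}=\binom N2$ ways. Hence
$$|\mathcal S_0|\le 2N,\qquad |\mathcal S_0\cup\tilde{\mathcal S}_0|\le N^2 .$$

### 3.2. Description of FastLinETC

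**3.2.1. Inputs.** The algorithm takes an exploration length $\tau$ and a static optimizer $S_P:\Theta\to\mathcal S$. It also uses a set $I_0\subseteq\mathcal N^2$ of transitions known to have probability zero, which includes every pair $(i,i)$. Thus $\rho_i$ belongs to the subspace
$$V_i=\{x\in\mathbb R^N: x_k=0\text{ whenever }(i,k)\in I_0\},\qquad i\in\mathcal N_\star .$$

**3.2.2. Exploration Phase.** The assortments in $\mathcal S_0\cup\tilde{\mathcal S}_0$ are offered cyclically for $\tau$ periods. Let $\hat\pi(j,S)$ be the fraction of the customers offered $S$ who chose $j$. For $S\in\mathcal S_0$ and $j\in S_+$, set $\hat\pi(j,S\mid\star)=\hat\pi(j,S)$, set $\hat\pi(j,S\mid k)=\mathbf 1\{j=k\}$ for $k\in S_+$, and set
$$\hat\pi(j,S\mid k)=\frac{\hat\pi(j,S)-\hat\pi(j,S\cup\{k\})}{\hat\pi(k,S\cup\{k\})},\qquad k\in\mathcal N\setminus S. \tag{1}$$

For each $i\in\mathcal N_\star$, form a linear system with one equation for every pair $(S,j)$ such that $S\in\mathcal S_0$, $i\notin S$, and $j\in S_+$. Its coefficients, for $k\in\mathcal N$, and its right-hand side are
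$$(\hat X_i)_{(S,j),k}=\hat\pi(j,S\mid k)-\mathbf 1\{j=0\},\qquad (\hat Y_i)_{(S,j)}=\hat\pi(j,S\mid i)-\mathbf 1\{j=0\}. \tag{2}$$
The estimate $\tilde\theta=(\tilde\rho_i)_{i\in\mathcal N_\star}$ is obtained by least squares followed by rounding:
$$\hat\rho_i=\arg\min_{x\in V_i}\|\hat X_ix-\hat Y_i\|_2,\qquad \tilde\rho_i\in\arg\min_{x\in\Theta_i}\|x-\hat\rho_i\|_1. \tag{3}$$

This is exactly the estimator (E-1)–(E-9) of Li et al. (2025), written row by row. Their equations (E-4) are the systems with $i\in\mathcal N$, and (E-5) is the system with $i=\star$. Their two joint minimizations separate because squared residuals and $\ell_1$ distances add over $i$ and $\Theta$ is a product.

If a denominator vanishes or a least-squares solution is not unique, we allow $\tilde\theta$ to be any element of $\Theta$.

**3.2.3. Exploitation Phase.** All remaining customers are offered $\hat S=S_P(\tilde\theta)$. If $\tau\ge T$, the horizon ends during exploration.

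**Algorithm 1** (FastLinETC; Li et al. 2025)**.**

1. Cycle through $\mathcal S_0\cup\tilde{\mathcal S}_0$ in a fixed order for $\tau$ periods.
2. Compute $\tilde\theta$ from (1)–(3).
3. Offer $\hat S=S_P(\tilde\theta)$ until period $T$.

## 4. Performance Analysis of FastLinETC

The parameter space is that of Assumption 2 in Li et al. (2025), with their $a_k$ written as $b_{\star k}$.

**Assumption 2.** *For each $i\in\mathcal N_\star$,*
$$\Theta_i=\left\{\frac{b_i}{1+\|b_i\|_1}:\ b_i\in\mathbb R^N,\ \underline b_{ik}\le b_{ik}\le\overline b_{ik}\text{ for all }k\in\mathcal N\right\}.$$
*The bounds $0\le\underline b_{ik}\le\overline b_{ik}<\infty$ are known, and $\overline b_{kk}=0$ and $\underline b_{\star k}>0$ for all $k\in\mathcal N$.*

As in the original analysis, fix constants $\eta,L\in(0,1]$ and $\underline r>0$ such that, throughout $\Theta$,
$$\rho_{i0}\ge\eta\quad(i\in\mathcal N),\qquad \pi(k,S\cup\{k\})\ge L\quad(S\in\mathcal S_0,\ k\in\mathcal N\setminus S),\qquad r^*(\theta)\ge\underline r .$$
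Because $\pi(k,S\cup\{k\})\ge\lambda_k$, one valid choice is
$$\eta=\frac1{1+\max_{i\in\mathcal N}\sum_k\overline b_{ik}},\qquad L=\frac{\min_k\underline b_{\star k}}{1+\sum_k\overline b_{\star k}},\qquad \underline r=r_{\min}L .$$
Our bounds are expressed through
$$C=\frac{768\,\sqrt n\,N^{5/2}}{\eta^2L}.$$

**Theorem 1** (Regret with an Exact Optimizer)**.** *Let Assumptions 1 and 2 hold, and fix any $\mu>0$. Let $P_1$ be Algorithm 1 with $\tau=\lceil\mu T^{2/3}\log T\rceil$ and $S_P=S^*$. For every $\theta\in\Theta$ and $T\ge3$,*
$$\mathsf{Reg}_{P_1}(T,\theta)\le\kappa_1T^{2/3}\log T,\qquad \kappa_1=r_{\max}\left(\mu+1+4nN^2+\frac{2C}{\sqrt\mu}\right).$$

**Theorem 2** (Regret with an Approximate Optimizer)**.** *Let Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$ and $\gamma\in(1,1/\alpha]$. Let $P_2$ be Algorithm 1 with an optimizer that returns $\gamma\alpha$-optimal assortments and with*
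$$\tau=\lceil\psi\log T\rceil,\qquad \psi=\left(\frac{2r_{\max}C}{(\gamma-1)\alpha\underline r}\right)^2 .$$
*For every $\theta\in\Theta$ and $T\ge3$,*
$$\mathsf{Reg}^\alpha_{P_2}(T,\theta)\le\kappa_2\log T,\qquad \kappa_2=r_{\max}(\psi+1+4nN^2).$$

The constants $\kappa_1,\psi,\kappa_2$ do not depend on $\theta$ or $T$. The thresholds $T_1,T_2$ in the original statements can both be taken to be $3$.

**Remark 1** (Dependence on $N$)**.** In Li et al. (2025), the notation $\mathrm{poly}(N)$ suppresses $\eta$, $L$, $\underline r$, $r_{\max}$, and conditioning constants such as $C_E$ in their Lemma C.2. For fixed $\mu$, substituting their constants into their equation (6) gives a $\kappa_1$ of order
$$r_{\max}\,C_E\,\frac{\sqrt n\,N^{7/2}}{\eta^2L^2},\qquad\text{compared with}\qquad r_{\max}\,\frac{\sqrt n\,N^{5/2}}{\eta^2L}\quad\text{here.}$$
Likewise, the factor $C_E^2\,nN^7/L^4$ in their $\psi$ and $\kappa_2$ becomes $nN^5/L^2$.

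Our constants remain polynomial when the dependence of $\eta$, $L$, and $\underline r$ on $N$ is counted, provided the attractions are bounded. Indeed, if all $\overline b_{ik}\le M$ and all $\underline b_{\star k}\ge1/M$, the choices above give $1/\eta\le1+MN$ and $1/L\le M(1+MN)$.

### 4.1. Proof Outline

Section 4.2 bounds revenue errors by parameter errors. Section 4.3 bounds parameter errors by errors in the purchase frequencies. Both steps are deterministic, so concentration is needed only for the frequencies themselves. Section 4.4 deduces both theorems from the resulting bound.

### 4.2. Lipschitz Continuity

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ and $\Delta=\max_{i\in\mathcal N_\star}\|\rho_i-\rho_i'\|_1$. For every $S\subseteq\mathcal N$,*
$$|r(S;\theta)-r(S;\theta')|\le 2r_{\max}\Delta/\eta .$$

**Proof.** Let $v_i,v_i'\in[0,r_{\max}]$ be the expected revenues from offering $S$ to a walk started at $i$, under $\theta$ and $\theta'$ respectively. Write $v=(v_k)_{k\in\mathcal N}$ and $v'=(v_k')_{k\in\mathcal N}$. For $i\in S$, we have $v_i=v_i'=r_i$. For $i\in\mathcal N_\star\setminus S$, conditioning on the first step gives
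$$|v_i-v_i'|=\left|\rho_i^\top(v-v')+(\rho_i-\rho_i')^\top v'\right|\le\|\rho_i\|_1\|v-v'\|_\infty+r_{\max}\Delta .$$
Every product $i$ has $\|\rho_i\|_1\le1-\eta$, so maximizing over products yields $\|v-v'\|_\infty\le r_{\max}\Delta/\eta$. Now take $i=\star$ and use $\|\rho_\star\|_1\le1$ and $\eta\le1$. □

### 4.3. Estimator Stability and Concentration Bounds

Fix $\theta\in\Theta$. Define $X_i$ and $Y_i$ as in (2), with $\pi$ in place of $\hat\pi$. We first verify the two identities on which the estimator is based.

**Lemma 2** (Gupta and Hsu 2020)**.** *Equation (1) holds with $\pi$ in place of $\hat\pi$, and $X_i\rho_i=Y_i$ for every $i\in\mathcal N_\star$.*

**Proof.** Let $j\in S_+$ and $k\in\mathcal N\setminus S$. Split according to whether the walk visits $k$ before $S_+$. The strong Markov property gives
$$\pi(j,S)=\pi(j,S\cup\{k\})+\pi(k,S\cup\{k\})\,\pi(j,S\mid k),$$
which is the first claim. For $i\in\mathcal N_\star\setminus S$, conditioning on the first step gives
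$$\pi(j,S\mid i)-\mathbf 1\{j=0\}=\sum_{k\in\mathcal N_+}\rho_{ik}\big(\pi(j,S\mid k)-\mathbf 1\{j=0\}\big).$$
The term $k=0$ vanishes, which proves the second claim. □

The next lemma is the main step. The idea is to regard $z$ as a signed initial distribution. Then $X_iz$ determines the expected number of visits to every product other than $i$. The absence of self-loops supplies the missing count, and the visit counts determine $z$.

**Lemma 3** (Stability)**.** *Let $K=4N/\eta$. For every $i\in\mathcal N_\star$ and $z\in V_i$,*
$$\|z\|_1\le K\,\|X_iz\|_\infty .$$

**Proof.** Let $G=\sum_{t\ge0}\rho^t=(I-\rho)^{-1}$. The entry $G_{lk}\ge0$ is the expected number of visits to $k$ by a walk started at $l$. Each row of $G$ sums to at most $\sum_{t\ge0}(1-\eta)^t=1/\eta$. Put $y=G^\top z$, so that $z=y-\rho^\top y$.

Fix a product $k\ne i$. Some $S\in\mathcal S_0$ contains $k$ and omits $i$. To see this, take one of $B,B'$ that omits $i$ and add $k$ to it. If it already contains $k$, add any new product other than $i$ instead.

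Because $k\in S$, the walk cannot visit $k$ before it first meets $S_+$. The strong Markov property therefore gives
$$G_{lk}=\sum_{j\in S}\pi(j,S\mid l)\,G_{jk},\qquad l\in\mathcal N. \tag{4}$$
Multiplying by $z_l$ and summing over $l$, we obtain $y_k=\sum_{j\in S}(X_iz)_{(S,j)}G_{jk}$. Consequently,
$$\sum_{k\ne i}|y_k|\le\|X_iz\|_\infty\sum_{j,k\in\mathcal N}G_{jk}\le\frac N\eta\,\|X_iz\|_\infty .$$

If $i=\star$, the left side is $\|y\|_1$. If $i\in\mathcal N$, then $z_i=0$ and $\rho_{ii}=0$ give $y_i=\sum_{k\ne i}\rho_{ki}y_k$, so $|y_i|\le\sum_{k\ne i}|y_k|$. In both cases, $\|y\|_1\le(2N/\eta)\|X_iz\|_\infty$. Finally, the rows of $\rho$ sum to at most one, so $\|z\|_1\le\|y\|_1+\|\rho^\top y\|_1\le2\|y\|_1$. □

**Lemma 4** (Estimation Error)**.** *Suppose that every $S\in\mathcal S_0\cup\tilde{\mathcal S}_0$ has been offered and that $|\hat\pi(j,S)-\pi(j,S)|\le\varepsilon$ for all such $S$ and all $j\in S_+$, where $\varepsilon\le\eta L/(48N)$. Then (1)–(3) are well defined, and*
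$$\max_{i\in\mathcal N_\star}\|\tilde\rho_i-\rho_i\|_1\le\frac{384\sqrt n\,N^{3/2}}{\eta L}\,\varepsilon .$$

**Proof.** Put $\delta=6\varepsilon/L$, so that $K\delta\le1/2$. Write the quotient in (1) as $\hat p/\hat q$. By Lemma 2, its true counterpart is $p/q=\pi(j,S\mid k)\in[0,1]$. Since $\hat q\ge L-\varepsilon\ge L/2$,
$$\left|\frac{\hat p}{\hat q}-\frac pq\right|=\frac{|(\hat p-p)-(p/q)(\hat q-q)|}{\hat q}\le\frac{3\varepsilon}{L/2}=\delta .$$
The other values $\hat\pi(j,S\mid\cdot)$ have error at most $\varepsilon\le\delta$. Thus every entry of $\hat X_i-X_i$ and $\hat Y_i-Y_i$ is at most $\delta$ in absolute value.

For $z\in V_i$, Lemma 3 now gives $\|z\|_1\le K\|\hat X_iz\|_\infty+K\delta\|z\|_1$, and hence
$$\|z\|_1\le2K\|\hat X_iz\|_2. \tag{5}$$
In particular, $\hat X_i$ is injective on $V_i$, so $\hat\rho_i$ is unique.

The residual at the true parameter is
$$e=\hat Y_i-\hat X_i\rho_i=(\hat Y_i-Y_i)-(\hat X_i-X_i)\rho_i .$$
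It has at most $2N(n+1)\le4nN$ entries, each at most $2\delta$ in absolute value, so $\|e\|_2\le4\delta\sqrt{nN}$. By the definition of least squares, $\hat X_i(\hat\rho_i-\rho_i)$ is the orthogonal projection of $e$ onto $\hat X_iV_i$. Therefore (5) gives
$$\|\hat\rho_i-\rho_i\|_1\le2K\|e\|_2\le8K\delta\sqrt{nN}.$$
Since $\rho_i\in\Theta_i$, we have $\|\tilde\rho_i-\hat\rho_i\|_1\le\|\rho_i-\hat\rho_i\|_1$. Hence $\|\tilde\rho_i-\rho_i\|_1\le16K\delta\sqrt{nN}$, which is the stated bound. □

We use the following form of Hoeffding's (1963) inequality: the mean of $m$ independent Bernoulli($p$) variables differs from $p$ by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

**Lemma 5** (Uniform Revenue Error)**.** *For all $\tau\ge1$ and $T\ge3$, with probability at least $1-4nN^2/T$,*
$$D:=\max_{S\subseteq\mathcal N}|r(S;\tilde\theta)-r(S;\theta)|\le r_{\max}C\sqrt{\frac{\log T}{\tau}}. \tag{6}$$

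**Proof.** Since $D\le r_{\max}$ always, we may assume $C\sqrt{(\log T)/\tau}<1$. Then $\tau>C^2\ge N^2$, and
$$\varepsilon:=N\sqrt{\frac{\log T}{\tau}}<\frac NC\le\frac{\eta L}{48N}.$$
Each exploration assortment is offered a deterministic number of times, which is at least $\lfloor\tau/N^2\rfloor\ge\tau/(2N^2)$. Each frequency $\hat\pi(j,S)$ therefore has error greater than $\varepsilon$ with probability at most $2e^{-\tau\varepsilon^2/N^2}=2/T$.

There are at most $(n+2)N^2\le2nN^2$ such frequencies. With the stated probability, all of them have error at most $\varepsilon$, and Lemmas 4 and 1 give
$$D\le\frac{2r_{\max}}{\eta}\cdot\frac{384\sqrt n\,N^{3/2}}{\eta L}\,\varepsilon=r_{\max}C\sqrt{\frac{\log T}{\tau}}.\qquad\square$$

### 4.4. Proof of the Performance of FastLinETC

Suppose that $S_P$ returns $\beta$-optimal assortments, where $0<\beta\le1$. Then
$$r(\hat S;\theta)\ge r(\hat S;\tilde\theta)-D\ge\beta\,r(S^*(\theta);\tilde\theta)-D\ge\beta\,r^*(\theta)-2D. \tag{7}$$

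Against either benchmark, one period costs at most $r_{\max}$. Exploration thus costs at most $r_{\max}\tau$, and the failure of (6) costs at most $4nN^2r_{\max}$ in expectation. If $\hat S$ loses at most $\ell\ge0$ per period whenever (6) holds, the corresponding regret is at most
$$r_{\max}(\tau+4nN^2)+T\ell. \tag{8}$$
This bound also covers $\tau\ge T$, when the term $r_{\max}\tau$ alone suffices.

#### 4.4.1. Regret for the Exact Optimal Assortment

**Proof of Theorem 1.** Take $\beta=1$. Since $\tau\ge\mu T^{2/3}\log T$, inequalities (6) and (7) allow $\ell=2r_{\max}C\mu^{-1/2}T^{-1/3}$. By (8) and $\log T\ge1$,
$$\mathsf{Reg}_{P_1}(T,\theta)\le r_{\max}\left(\mu T^{2/3}\log T+1+4nN^2+\frac{2C}{\sqrt\mu}T^{2/3}\right)\le\kappa_1T^{2/3}\log T.\qquad\square$$

#### 4.4.2. Regret for the $\alpha$-Optimal Assortment

**Proof of Theorem 2.** Take $\beta=\gamma\alpha$. When (6) holds,
$$2D\le\frac{2r_{\max}C}{\sqrt\psi}=(\gamma-1)\alpha\underline r\le(\gamma-1)\alpha\,r^*(\theta).$$
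By (7), $\hat S\in\mathcal S^\alpha(\theta)$, so $\hat S$ earns at least the benchmark revenue. We may therefore take $\ell=0$ in (8), which gives
$$\mathsf{Reg}^\alpha_{P_2}(T,\theta)\le r_{\max}(\psi\log T+1+4nN^2)\le\kappa_2\log T.\qquad\square$$

## 5. Regret Under a Suboptimality Gap

Li et al. (2025, Proposition 2) also obtain logarithmic regret when the best assortment is separated from all others by a known margin. The same conclusion follows from (7) and (8).

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\Delta_{\min}>0$, we have $r(S;\theta)\le r^*(\theta)-\Delta_{\min}$ for all $\theta\in\Theta$ and $S\in\mathcal S\setminus\{S^*(\theta)\}$. Put $\psi'=(4r_{\max}C/\Delta_{\min})^2$. For every $\theta\in\Theta$ and $T\ge3$, Algorithm 1 with $S_P=S^*$ and $\tau=\lceil\psi'\log T\rceil$ has regret at most $r_{\max}(\psi'+1+4nN^2)\log T$.*

**Proof.** When (6) holds, $2D\le\Delta_{\min}/2$, so (7) with $\beta=1$ forces $\hat S=S^*(\theta)$. Apply (8) with $\ell=0$. □

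## 6. Conclusion

The analysis of FastLinETC rests on identity (4), by which conditional choice probabilities determine visit counts. It gives an explicit bound on the inverse of the algorithm's linear system, and both regret theorems then follow from one concentration estimate. We do not claim that the resulting powers of $N$ are optimal. The argument also does not address the question, raised by Li et al. (2025), of whether another policy can achieve regret of order $\sqrt T$.
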